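\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathscr{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathscr{E}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Cells}{\mathcal{C}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\trunc}{\boldsymbol{\pi}_\tau}
\newcommand{\sys}[2]{[\![#1,#2]\!]}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{A counting proof of the partitioned robustness certificate\\
for networks with uncertain links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
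\maketitle

\begin{abstract}
A short proof is given for the theorem of Mariano, Kao, and Cantoni by which
integral quadratic constraints (IQCs) on overlapping parts of a network certify
its stability. The setting is theirs: linear agents with coprime factors,
stability with ideal links, stable weighted link perturbations described by
IQCs, and a cover of the edges in which any two adjacent edges share a part.
The local constraints are recognized as shares of one symmetric array, indexed
by vertices and edges together, so that a single count adds them up. Like the
original, the proof uses well-posedness along the path from the ideal links to
the actual ones. The original statement leaves this hypothesis implicit, and a
two-agent example shows that it cannot be omitted for non-linear links.
\end{abstract}

\section{Introduction}

Certifying the stability of a large interconnection by tests on its pieces is a
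classical theme in control~\cite{MoyHil,Vid,ArcMeiPac}.

The subject here is a recent certificate of this kind, due to Mariano, Kao, and
Cantoni~\cite[Theorem~4]{MKC}. It concerns a network of linear agents that is
stable with ideal links, and whose actual links deviate from the ideal within
given integral quadratic constraints (IQCs). The edges are covered by parts so
that any two adjacent edges share a part. Under the factorization, boundedness,
and well-posedness hypotheses recalled below, one IQC for each part then implies
stability of the whole network. Earlier certificates use single
edges~\cite{MCLinks} or neighbourhoods~\cite{MCNodes}, and all three draw
on~\cite{PatVin}.

The proof in~\cite{MKC}, which is the only one known to the present author, has
four layers. A loop transformation leads to a monolithic IQC (Theorems~2 and~3
there). This is shown to be equivalent to a structured IQC (Lemma~1). An
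abstract splitting criterion is set up (Lemma~2). Finally, five families of
local operators are lifted to the full network, and the criterion is checked
through four summation identities (Lemmas~3--6 and the proof of Theorem~4).

The contribution of this note is a proof with one lemma. Vertices and edges are
treated alike, as \emph{cells}, and the monolithic quadratic form is written as
the sum of the entries $g_{ab}$ of an array indexed by cells. The local form of
a part turns out to be $\sum g_{ab}/\nu_{ab}$ over its own cells, where
$\nu_{ab}$ counts the parts that contain both $a$ and $b$. The different weights
in the certificate are thus instances of one weight, and the local forms
evidently add up to the monolithic one. No lifted operators or splitting
criterion are needed. A substitution in the network equations and the IQC
theorem of Megretski and Rantzer~\cite{MegRan} finish the argument. That
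theorem, which is quoted in~\cite{MKC}, is proved in the Appendix, so the note
is self-contained.

The certificate, the structured factors, and the plan of adding local
inequalities all come from~\cite{MKC} and its predecessors. Sharing the entries
of a sparse matrix among overlapping principal blocks is the elementary half of
clique decomposition~\cite{Agler}, which is applied to IQC analysis
in~\cite{Pakazad}. What is added here is an array for which the certificate is
exactly such a sharing.

One hypothesis needs comment. The proof in~\cite{MKC} invokes the IQC theorem,
and so relies on its requirement that the loop be well-posed along the path from
the ideal links to the actual ones. This requirement is not repeated in the
statement of~\cite[Theorem~4]{MKC}. It is stated here as~\eqref{eq:W}, because
the theorem is false without it.

Notation is fixed in Section~\ref{sec:prelim}, and the model is recalled in
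Section~\ref{sec:model}. The certificate is stated and proved in
Section~\ref{sec:main}. The example concerning~\eqref{eq:W}, which plays no role
in the proof, is in Section~\ref{sec:example}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}

Write $[c]:=\{1,\ldots,c\}$. The symbols $I$, $\mathbf{1}_r$, and $\oplus$ stand
for an identity, the column of $r$ ones, and the block diagonal sum. A prime
marks a transpose, and a star marks a Hilbert adjoint. A matrix acts on signals
pointwise in time.

\subsection{Signals and systems}

The square integrable signals $\real_{\geq0}\to\real^r$ form the space
$\LL_2^r$, with inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. The
truncation $\trunc$ sets a signal to zero from time $\tau$ on, and $\LL_{2e}^r$
consists of the signals whose truncations all lie in $\LL_2^r$. A map $G$
between such spaces is \emph{causal} if
$\trunc\circ G=\trunc\circ G\circ\trunc$ for all $\tau$. It is \emph{stable},
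with gain at most $\gamma$, if also $\|G(u)\|\leq\gamma\|u\|$ for all square
integrable $u$. In that case, causality gives
\begin{equation}\label{eq:trunc}
\|\trunc G(u)\|\leq\gamma\|\trunc u\|
\quad\text{for all $\tau$ and all $u$ in the extended space.}
\end{equation}
The loop $\sys{G}{\varDelta}$ is \emph{well-posed} if the equations
$y=G(u)+d_y$ and $u=\varDelta(y)+d_u$ have exactly one extended solution $(y,u)$
for each extended input $(d_y,d_u)$, and the solution map is causal. It is
\emph{stable} if, in addition, this map is stable.

The next result is the IQC theorem for $G=NM^{-1}$, written in terms of the
factors. Its standard proof is given in the Appendix.

\begin{theorem}[Megretski and Rantzer~\cite{MegRan}]\label{thm:iqc}
Let $N:\LL_{2e}^q\to\LL_{2e}^r$ and $M:\LL_{2e}^q\to\LL_{2e}^q$ be linear and
stable, let $M$ have a stable inverse, and let
$\varDelta:\LL_{2e}^r\to\LL_{2e}^q$ be stable. Let
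$\sigma(x):=\ip{x}{\varPi x}$, where $\varPi$ is bounded, linear, and
self-adjoint on $\LL_2^r\times\LL_2^q$. Suppose that
\begin{enumerate}
\item[(i)] $F_\alpha:=M-\alpha\varDelta\circ N$ has a causal inverse on
$\LL_{2e}^q$ for every $\alpha\in[0,1]$;
\item[(ii)] $\sigma(y,\alpha\varDelta(y))\geq0$ for all $y\in\LL_2^r$ and
$\alpha\in[0,1]$;
\item[(iii)] there is $\epsilon>0$ such that
$\sigma(Nz,Mz)\leq-\epsilon\|z\|^2$ for all $z\in\LL_2^q$.
\end{enumerate}
Then, $F_1^{-1}$ is stable.
\end{theorem}

\subsection{Graphs}

Throughout, $\G=(\V,\E)$ is a simple connected graph with $\V=[n]$, $n\geq2$,
and $m$ edges. Vertex $i$ has degree $m_i\geq1$. Edges are two-element sets and
serve as their own indexes. The relation $k\sim\ell$ means that $k$ and $\ell$
are distinct edges with a common vertex.

The coordinates of $\real^{2m}$ are labelled by the ordered pairs $(i,j)$ with
$\{i,j\}\in\E$. Those with first entry $i$ form \emph{block} $i$, which is
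written $z_i$ for a vector or signal $z$. For $k=\{i,j\}$ with $i<j$, the vector
$B_k\in\real^{2m}$ has $1$ at $(i,j)$, $-1$ at $(j,i)$, and zeros elsewhere.
These vectors are orthogonal, and each has squared length $2$. Set
\[
L_k:=B_kB_k^\prime,\qquad L:=\sum_{k\in\E}L_k,\qquad P:=I-L .
\]
The matrix $P$ exchanges each $(i,j)$ with $(j,i)$, so $P^2=I$.

\section{Network model and link uncertainty}\label{sec:model}

The model is that of~\cite{MKC}, and
Assumptions~\ref{ass:nominal}--\ref{ass:cover} keep the numbers they have there.
Agent $i$ is a causal linear map $H_i:\LL_{2e}^{m_i}\to\LL_{2e}$. The link from
$i$ to its neighbour $j$ is a causal map
$\varLambda_{i,j}:\LL_{2e}\to\LL_{2e}$, possibly non-linear. Neither has to be
stable or time-invariant. With $H:=\bigoplus_iH_i$,
$T:=\bigoplus_i\mathbf{1}_{m_i}$, and
$\varLambda:=\bigoplus_{(i,j)}\varLambda_{i,j}$, the network is the loop
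$\sys{P}{\varLambda\circ(TH)}$, given by $v=Pw+d_v$ and
$w=\varLambda(THv)+d_w$. Since $P^2=I$, these equations are equivalent to
\begin{equation}\label{eq:net}
Pv-\varLambda(THv)=d,\qquad w=P(v-d_v),\qquad\text{where } d:=d_w+Pd_v .
\end{equation}

\begin{assumption}\label{ass:nominal}
The network is stable when $\varLambda=I$.
\end{assumption}

By~\eqref{eq:net} with $\varLambda=I$, the inverse $(P-TH)^{-1}$ then exists and
is stable. So is $H(P-TH)^{-1}$, because $TH(P-TH)^{-1}=P(P-TH)^{-1}-I$ and the
matrix $T$ has a left inverse.

\begin{assumption}\label{ass:weights}
There are linear maps $S=\bigoplus_iS_i$ on $\LL_{2e}^n$, and
$S^\dagger=\bigoplus_iS_i^\dagger$ from a subspace of $\LL_{2e}^n$ into
$\LL_{2e}^n$, for which
\[
\varDelta:=(\varLambda-I)\circ TS
\qquad\text{and}\qquad
G:=S^\dagger H(P-TH)^{-1}
\]
are stable and satisfy
$\varDelta\circ G=(\varLambda-I)\circ TH(P-TH)^{-1}$.
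\end{assumption}

The perturbation splits as $\varDelta=\bigoplus_i\varDelta_i$, with
$\varDelta_i:\LL_{2e}\to\LL_{2e}^{m_i}$. For each $i\in\V$, a bounded linear
self-adjoint multiplier on $\LL_2\times\LL_2^{m_i}$ is given, with blocks
$\big[\begin{smallmatrix}\varPi_{1,i}&\varPi_{2,i}\\
\varPi_{2,i}^*&\varPi_{3,i}\end{smallmatrix}\big]$ and quadratic form
$\sigma_i$, such that
\begin{equation}\label{eq:link}
\sigma_i(y_i,\alpha\varDelta_i(y_i))\geq0
\quad\text{for all } y_i\in\LL_2 \text{ and } \alpha\in[0,1].
\end{equation}
The multiplier $\varPi$ with blocks
$\varPi_\bullet:=\bigoplus_i\varPi_{\bullet,i}$, $\bullet\in\{1,2,3\}$, has the
quadratic form $\sigma(y,u):=\sum_i\sigma_i(y_i,u_i)$. The well-posedness
hypothesis, which enters~\cite{MKC} through Theorem~1 there, is that
\begin{equation}\label{eq:W}
\sys{G}{\alpha\varDelta}\text{ is well-posed for every }\alpha\in[0,1].
\tag{W}
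\end{equation}

\section{Main results}\label{sec:main}

\subsection{The structured factors and multiplier}

\begin{assumption}\label{ass:coprime}
For each $i\in\V$, there are stable linear $N_i,D_i,U_i,V_i$ with
$H_i=N_iD_i^{-1}$ and $U_iN_i+V_iD_i=I$.
\end{assumption}

Let $D$, $U$, and $V$ be the direct sums of the $D_i$, $U_i$, and $V_i$.
Following~\cite{MKC}, set
\[
N:=\bigoplus_{i\in\V}S_i^\dagger N_i,\qquad
J:=\bigoplus_{i\in\V}(D_i-\mathbf{1}_{m_i}N_i),\qquad
M:=J-LD=(P-TH)D .
\]
The maps $J$ and $M$ are stable. Since $D^{-1}=UH+V$, so are
\begin{equation}\label{eq:factors}
N=GM\qquad\text{and}\qquad M^{-1}=UH(P-TH)^{-1}+V(P-TH)^{-1}.
\end{equation}
Define the bounded self-adjoint operator
\begin{equation}\label{eq:Psi}
\varPsi=\begin{bmatrix}\varPsi_1&\varPsi_2\\ \varPsi_2^*&\varPsi_3\end{bmatrix}
:=\begin{bmatrix}N&0\\ J&-I\end{bmatrix}^*\varPi
\begin{bmatrix}N&0\\ J&-I\end{bmatrix}.
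\end{equation}
Each $\varPsi_\bullet=\bigoplus_i\varPsi_{\bullet,i}$ is block diagonal, because
$N$, $J$, and the $\varPi_\bullet$ are.

\subsection{Decomposition by counting}

Let the \emph{parts} $\F_1,\ldots,\F_c$ be sets of edges with union $\E$, and
let $\U_p$ be the set of endpoints of the edges in $\F_p$. In~\cite{MKC} each
part is also connected, but this is not needed.

\begin{assumption}\label{ass:cover}
Whenever $k\sim\ell$, some part contains both $k$ and $\ell$.
\end{assumption}

For $i\in\V$, $k\in\E$, and $\ell\sim k$, define the weights
\[
\xi_i:=\frac1{|\{p: i\in\U_p\}|},\qquad
\eta_k:=\frac1{|\{p: k\in\F_p\}|},\qquad
\theta_{k,\ell}:=\frac1{|\{p: k,\ell\in\F_p\}|}.
\]
Let $\hat z_p$, $\hat B_{p,k}$, $\hat D_p$, and $\hat\varPsi_{\bullet,p}$ be
obtained from $z$, $B_k$, $D$, and $\varPsi_\bullet$ by keeping only the blocks
$i\in\U_p$. In particular, $\hat B_{p,k}$ is a column of length
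$\hat m_p:=\sum_{i\in\U_p}m_i$, which is how it is used in~\cite[Lemma~5]{MKC}.
With $\hat L_{p,k}:=\hat B_{p,k}\hat B_{p,k}^\prime$, the local data of the
certificate are
\begin{gather*}
\hat K_p:=\frac12\sum_{k\in\F_p}\hat L_{p,k}\hat D_p,\qquad
\hat W_p:=\bigoplus_{i\in\U_p}\xi_iI_{m_i},\qquad
\hat X_p:=\bigoplus_{i\in\U_p}\xi_i\varPsi_{1,i},\\
\hat Y_p:=\hat\varPsi_{2,p}\sum_{k\in\F_p}\eta_k\hat L_{p,k},\qquad
\hat Z_p:=\sum_{k\in\F_p}\eta_k\hat L_{p,k}\hat\varPsi_{3,p}\hat L_{p,k}
+\sum_{\substack{k,\ell\in\F_p\\ k\sim\ell}}
\theta_{k,\ell}\hat L_{p,k}\hat\varPsi_{3,p}\hat L_{p,\ell}.
\end{gather*}
All sums over pairs are over ordered pairs. The local quadratic form of part $p$
is
\[
q_p(\hat z):=
\ip{\begin{bmatrix}I\\ \hat K_p\end{bmatrix}\hat z}
{\begin{bmatrix}\hat X_p&\hat Y_p\\ \hat Y_p^*&\hat Z_p\end{bmatrix}
\begin{bmatrix}I\\ \hat K_p\end{bmatrix}\hat z},
\qquad \hat z\in\LL_2^{\hat m_p}.
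\]

\begin{lemma}\label{lem:count}
Under Assumptions~\ref{ass:nominal}--\ref{ass:cover},
$\sum_{p\in[c]}q_p(\hat z_p)=\sigma(Nz,Mz)$ for every $z\in\LL_2^{2m}$.
\end{lemma}

\begin{proof}
A \emph{cell} is a vertex or an edge, with vertex $i$ regarded as the set
$\{i\}$. Let $\Cells_p:=\U_p\cup\F_p$, and let $\nu_{ab}$ be the number of $p$
for which $\Cells_p$ contains both of the cells $a$ and $b$. Since $\Cells_p$
contains the endpoints of its edges,
\begin{equation}\label{eq:oneweight}
\xi_i=1/\nu_{ii},\qquad
\eta_k=1/\nu_{kk}=1/\nu_{ik}\quad(i\in k),\qquad
\theta_{k,\ell}=1/\nu_{k\ell}\quad(k\sim\ell).
\end{equation}
This lists every kind of intersecting pair. All of these counts are positive,
because the parts cover $\E$, no vertex is isolated, and
Assumption~\ref{ass:cover} holds.

Attach to each cell a signal, namely $f_i:=(E_iz,0)$ to vertex $i$ and
$f_k:=(0,L_kDz)$ to edge $k$, where $E_i$ sets all blocks other than $i$ to
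zero. Then $\sum_af_a=(z,LDz)$. Put
\[
g_{ab}:=\ip{f_a}{\varPsi f_b}=g_{ba}.
\]
Both components of $f_a$ vanish outside the blocks $i\in a$, and the
$\varPsi_\bullet$ are block diagonal. Hence $g_{ab}=0$ unless $a$ and $b$
intersect.

The columns $\hat B_{p,k}$, $k\in\F_p$, are orthogonal with squared length $2$.
So, for $k\in\F_p$, the signal $\hat L_{p,k}\hat K_p\hat z_p$ equals
$\hat L_{p,k}\hat D_p\hat z_p$, which is $L_kDz$ with only zero blocks deleted.
The contributions of $\hat X_p$, $\hat Y_p$, and $\hat Z_p$ can now be read off,
and~\eqref{eq:oneweight} gives
\begin{align*}
q_p(\hat z_p)
&=\sum_{i\in\U_p}\xi_ig_{ii}
+2\sum_{k\in\F_p}\sum_{i\in k}\eta_kg_{ik}
+\sum_{k\in\F_p}\eta_kg_{kk}
+\sum_{\substack{k,\ell\in\F_p\\ k\sim\ell}}\theta_{k,\ell}\,g_{k\ell}
=\sum_{a,b\in\Cells_p}\frac{g_{ab}}{\nu_{ab}}.
\end{align*}
On summing over $p$, each intersecting pair $(a,b)$ occurs $\nu_{ab}\geq1$
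times. Therefore, by~\eqref{eq:Psi},
\[
\sum_{p\in[c]}q_p(\hat z_p)=\sum_{a,b}g_{ab}
=\ip{(z,LDz)}{\varPsi(z,LDz)}=\sigma(Nz,Jz-LDz)=\sigma(Nz,Mz).\qedhere
\]
\end{proof}

\begin{theorem}[{Mariano, Kao, and Cantoni~\cite[Theorem~4]{MKC}}]
\label{thm:main}
Let Assumptions~\ref{ass:nominal}--\ref{ass:cover}, the link
IQCs~\eqref{eq:link}, and the well-posedness hypothesis~\eqref{eq:W} hold.
Suppose that for each $p\in[c]$ there is $\epsilon_p>0$ with
\begin{equation}\label{eq:local}
q_p(\hat z)+\epsilon_p\langle\hat z,\hat W_p\hat z\rangle\leq0
\quad\text{for all }\hat z\in\LL_2^{\hat m_p}.
\end{equation}
Then, $\sys{P}{\varLambda\circ(TH)}$ is stable.
\end{theorem}

\begin{proof}
Let $\epsilon:=\min_p\epsilon_p$. By Lemma~\ref{lem:count}
and~\eqref{eq:local}, every $z\in\LL_2^{2m}$ satisfies
\[
\sigma(Nz,Mz)\leq-\epsilon\sum_{p\in[c]}\sum_{i\in\U_p}\xi_i\|z_i\|^2
=-\epsilon\|z\|^2 .
\]
This is~(iii) of Theorem~\ref{thm:iqc}. Summing~\eqref{eq:link} over $i$
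gives~(ii). By~\eqref{eq:W} with $d_y=0$, the map $I-\alpha\varDelta\circ G$ has
a causal inverse. By~\eqref{eq:factors}, so does
$F_\alpha=(I-\alpha\varDelta\circ G)\circ M$, which is~(i). Thus $F_1^{-1}$ is
stable.

Now make the bijective substitution $v=Dz$ in~\eqref{eq:net}. By
Assumption~\ref{ass:weights},
\[
Pv-\varLambda(THv)=Mz-(\varLambda-I)(THDz)=Mz-\varDelta(GMz)=F_1(z).
\]
The network equations therefore have the unique solution
\[
v=DF_1^{-1}(d_w+Pd_v),\qquad w=P(v-d_v),
\]
and this is a stable function of $(d_v,d_w)$.
\end{proof}

\begin{remark}\label{rem:linear}
Hypothesis~\eqref{eq:W} is used only to obtain~(i). For linear links it can be
omitted, as explained at the end of the Appendix. Weaker substitutes for
well-posedness in homotopy arguments are studied in~\cite{Freeman,Chaffey}.
\end{remark}

\section{Example and conclusion}\label{sec:example}

The following network is well-posed and meets every hypothesis of
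Theorem~\ref{thm:main} other than~\eqref{eq:W}, yet it is unstable.

Take two agents joined by one edge, with static gains $H_1=1$ and $H_2=1/2$. Let
$c=1$, $S=S^\dagger=D=V=I$, $U=0$, and $N_i=H_i$. The matrix $M=P-H$ is
invertible, so Assumption~\ref{ass:nominal} holds. The link from agent $2$ is
ideal, so that $\varDelta_2=0$. The link from agent $1$ is $I+\varDelta_1$,
where $\varDelta_1(y)(t):=\phi(y(t),|y(t-1)|)$, with $y$ taken as zero at
negative times, and
\[
\phi(x,\rho):=
\begin{cases}
-2\rho&\text{if }-3\rho\leq x<-2\rho,\\
\rho&\text{if }-2\rho\leq x<0,\\
-\rho&\text{if }0\leq x<2\rho,\\
2\rho&\text{if }2\rho\leq x<3\rho,\\
0&\text{otherwise.}
\end{cases}
\]
Then $\varDelta_1$ is stable with gain at most $2$, and
Assumptions~\ref{ass:weights}--\ref{ass:cover} hold.

Given $y\in\LL_2$ and $\alpha\in[0,1]$, let $r:=y-\alpha\varDelta_1(y)$. If
$|y(t)|<2|y(t-1)|$, then $|r(t)|=|y(t)|+\alpha|y(t-1)|$. So in every case
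$\alpha|y(t-1)|\leq|r(t)|+\alpha|y(t)|/2$. Taking norms gives
$\alpha\|y\|\leq2\|r\|$, and hence $\|y\|\leq\|r\|+2\alpha\|y\|\leq5\|r\|$. Thus
\eqref{eq:link} holds for
\[
\sigma_1(y,u):=25\|y-u\|^2-\|y\|^2,\qquad \sigma_2(y,u):=-101\|u\|^2 .
\]
Here $Nz=(z_1,z_2/2)$ and $Mz=(z_2-z_1,\,z_1-z_2/2)$, so Lemma~\ref{lem:count}
yields
\[
q_1(z)=-\|z_1\|^2-\|z_1-z_2/2\|^2 .
\]
This form is given by a negative definite matrix, so~\eqref{eq:local} holds.

The equation for $v$ in~\eqref{eq:net} reduces to
\[
v_1-\varDelta_1(v_1)=d_1+2d_2,\qquad v_2=2(v_1-d_2).
\]
For each $\rho\geq0$, the map $x\mapsto x-\phi(x,\rho)$ is a bijection of
$\real$. It rearranges four half-open intervals by translation, and moves no
point by more than $2\rho$. Solving on $[0,1),[1,2),\ldots$ in turn therefore
gives a unique solution in $\LL_{2e}^2$, which depends causally on $d$. So the
network is well-posed. However, if $d_1$ is the indicator of $[0,1)$ and
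$d_2=0$, then $v_1(t)=2^{\lfloor t\rfloor}$, which is not in $\LL_2$.

To conclude, the partitioned certificate divides each entry of one symmetric
array equally among the parts that contain it, and Assumption~\ref{ass:cover}
ensures that no non-zero entry is left out. Stability then follows from the
classical homotopy argument. For non-linear links, the well-posedness hypothesis
of that argument cannot be replaced by well-posedness of the actual network
alone.

\section*{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:iqc}]
The argument is that of~\cite{MegRan}. Let $\gamma>0$ bound the gains of $N$,
$M$, and $\varDelta\circ N$. For $z\in\LL_2^q$ and $\alpha\in[0,1]$, put
$x:=(Nz,\alpha\varDelta(Nz))$ and $\tilde x:=(Nz,Mz)$. Then
$\tilde x-x=(0,F_\alpha(z))$ and $\|x+\tilde x\|\leq4\gamma\|z\|$. By~(ii)
and~(iii),
\[
\epsilon\|z\|^2\leq\sigma(x)-\sigma(\tilde x)
=\ip{x-\tilde x}{\varPi(x+\tilde x)}
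\leq4\gamma\|\varPi\|\,\|F_\alpha(z)\|\,\|z\| .
\]
So $\|z\|\leq\beta\|F_\alpha(z)\|$, where $\beta:=4\gamma\|\varPi\|/\epsilon$
does not depend on $\alpha$. Call $\alpha$ \emph{good} if $F_\alpha^{-1}$ maps
$\LL_2^q$ into itself. For good $\alpha$, the estimate shows that
$F_\alpha^{-1}$ is stable with gain at most $\beta$.

The value $0$ is good, since $F_0=M$. Let $\alpha$ be good, and let
$0\leq\delta\leq1/(2\beta\gamma)$ with $\alpha+\delta\leq1$. Given
$d\in\LL_2^q$, the signal $z:=F_{\alpha+\delta}^{-1}(d)\in\LL_{2e}^q$ satisfies
$F_\alpha(z)=d+\delta\varDelta(Nz)$. Applying~\eqref{eq:trunc} to
$F_\alpha^{-1}$ and to $\varDelta\circ N$ gives
\[
\|\trunc z\|\leq\beta\|d\|+\tfrac12\|\trunc z\|\quad\text{for all }\tau .
\]
Hence $z\in\LL_2^q$, and $\alpha+\delta$ is good. Finitely many such steps
reach $1$.
\end{proof}

For Remark~\ref{rem:linear}, suppose that $\varDelta$ is linear. In the step
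above, $F_{\alpha+\delta}=(I-\delta\varDelta NF_\alpha^{-1})F_\alpha$, and
$\delta\varDelta NF_\alpha^{-1}$ is linear and stable with gain at most $1/2$.
Its Neumann series converges on every finite time interval, and so provides a
causal inverse of $F_{\alpha+\delta}$. Thus~(i) is obtained in the course of the
induction and need not be assumed.

\end{document}
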